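# Worst-case quality of low-rank lower bounds for the cost of connecting tree with given vertex degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubko and Kuznetsov bounded the cost of an optimal connecting tree from below by majorizing the flow matrix with a rank-one matrix plus a diagonal one. They asked for which flows this bound is worst. We show that it can vanish, and we study how far it can be repaired. We allow a sum of arbitrarily many non-negative matrices of rank at most $r$, and supply the exact optimum of every summand for free. Consider any degree sequence on $n$ vertices with bounded degrees, a constant fraction of which are at least three. For fixed $r$, the worst-case ratio of the optimum to the strengthened bound is $\Theta(\log n)$, the same order as for the trivial bound, the sum of all flows. The extremal matrix is explicit, and the result survives replacing the semidefinite constraint by all cut inequalities. For the semidefinite version, the worst-case ratio is $\Omega(\log n/\sqrt{\log 2r})$ for all $r\le n^{1-\varepsilon}$, where $\varepsilon>0$ is fixed.

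*Keywords:* optimal communication network, weighted Wiener index, low-rank approximation, Kraft inequality, covering graph.

*Math Subject Classification:* 05C05, 05C12, 05C50, 90C22, 90C35.

## 1 Introduction

Let $V=\{1,\dots,n\}$ be a set of terminals. A *flow matrix* $A=(a_{ij})$ is a symmetric non-negative $n\times n$ matrix with zero diagonal. For symmetric matrices we write
$$\langle A,\rho\rangle=\sum_{i<j}a_{ij}\rho_{ij},\qquad |A|=\sum_{i<j}a_{ij}.$$
Fix positive integers $d=(d_1,\dots,d_n)$ with sum $2(n-1)$. Let $\mathcal T(d)$ be the set of trees on $V$ in which terminal $i$ has degree $d_i$, and let $D(T)=(d_T(i,j))$ be the distance matrix of a tree $T$. The cost of an *optimal connecting tree* is
$$\mathrm{OPT}(A)=\min_{T\in\mathcal T(d)}\langle A,D(T)\rangle .$$

If $a_{ij}=\mu_i\mu_j$ and the weights $\mu$ are monotone in the degrees, a generalized Huffman tree is optimal [10]. Goubko and Kuznetsov [11] turned this into a lower bound $LB(A)$ for general flows, through the constraint $\operatorname{diag}(\alpha)+\mu\mu^\top-A\succeq0$. They asked which flow matrix is least convenient for this approximation, with a view to developing bounds of better guaranteed quality.

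The literal question has a short answer: $LB(A)$ can be zero for $A\ne0$ (Proposition 2). That defect disappears once several rank-one matrices may be added together, so we study the limits of the method as a whole. We strengthen it in three ways.

1. Any number of non-negative summands may be used, with no monotonicity requirement.
2. Each summand may have rank up to $r$ and contributes its exact optimum, however hard that is to compute. This gives the *semidefinite bound* $SB_r$.
3. The semidefinite constraint may be replaced by an exact comparison of the flows across all cuts. This gives the *cut bound* $CB_r\ge SB_r$.

We consider degree sequences with bounded entries, a constant fraction of which are at least three. The sequences generated in the experiments of [11] are typically of this kind. For such sequences the trivial bound $|A|$ is within a factor $O(\log n)$ of the optimum.

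Theorem 1 gives an explicit flow matrix, with at most six unit flows per terminal, for which
$$\mathrm{OPT}(A)=\Omega(\log n)\,|A|,\qquad CB_r(A)=O(\log 2r)\,|A|.$$
Thus at fixed rank the three improvements together have the same worst-case order as the trivial bound.

Theorem 2 treats growing rank. For fixed $\varepsilon>0$ and every $r\le n^{1-\varepsilon}$, it gives a flow matrix with
$$\frac{\mathrm{OPT}(A)}{SB_r(A)}=\Omega\!\left(\frac{\log n}{\sqrt{\log 2r}}\right).$$
In particular, exact solutions of all instances of rank $n^{0.99}$ still leave the semidefinite bound a factor $\Omega(\sqrt{\log n})$ from the optimum. The results are asymptotic, and the constants are not optimized.

## 2 Literature

### 2.1 Connecting trees

The bound of [11] was evaluated experimentally, with gaps from 22% to 363% to the best tree found on real data. Goubko and Veremyev [12] later gave an exact mixed-integer formulation of such tree problems. We are not aware of an earlier worst-case analysis of the bound or of its extensions.

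### 2.2 Demand-aware networks

The same cost, under an upper bound on degrees, is studied in demand-aware network design. Finding an optimal binary tree is NP-hard [7], even when the flows themselves form a tree [6].

Avin, Mondal and Schmid [5] proved a lower bound in terms of conditional entropy. It splits the flows into stars and estimates each star by a coding argument. The approximation algorithm of [6] also rests on a bound for stars. Every decomposition into stars is available to $SB_1$, so our results limit these bounds as well. Our use of the Kraft inequality is dual to the argument of [5].

### 2.3 Covering graphs and embeddings

Our first example is the $\mathbb Z_2$-homology cover of a Ramanujan graph of Lubotzky, Phillips and Sarnak [13]. Such covers, with their embedding into $\ell_1$ by edge parities, were used in metric geometry by Arzhantseva, Guentner and Špakula [4] and by Ostrovskii [14]. We show that for this base graph the embedding satisfies a Kraft inequality, although all sets up to a polynomial size expand. The link between return probabilities and expansion of small sets is standard; see [1].

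### 2.4 Local and global constraints

Random graphs whose small subgraphs are almost forests are a known obstacle to local relaxations [2, 8]. Our second example combines this idea with the cover, and with the familiar fact that subdividing edges weakens spectral bounds. The elementary facts on cuts and Gaussian kernels used below can be found in [9], and the probabilistic estimates in [3].

## 3 Low-rank lower bounds

**Definition 1.** A degree sequence is *$(\gamma,\Delta)$-branching* if all its entries are at most $\Delta$ and at least $\gamma n$ of them are at least three.

Throughout, $\gamma>0$ and $\Delta$ are fixed and $d$ is any $(\gamma,\Delta)$-branching sequence. The positive constants $c,C$ may change from line to line. They depend only on $\gamma$ and $\Delta$, and in Section 6 also on $\varepsilon$. We assume that $n$ is sufficiently large in terms of these parameters. Logarithms are binary.

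For $S\subseteq V$, let $\delta_S(i,j)$ be $1$ if $S$ contains exactly one of $i,j$, and $0$ otherwise.

**Definition 2.** The *cross rank* of a flow matrix $B$ is the largest rank of a submatrix $B[S,V\setminus S]$, where $S\subseteq V$.

If some choice of diagonal gives $B$ rank at most $r$, then its cross rank is at most $r$. Weighted stars have cross rank one. Using cross rank in place of rank therefore only strengthens the bounds below.

**Definition 3.** Let $(B_k)$ range over all finite families of flow matrices of cross rank at most $r$, and put $B=\sum_kB_k$. The bound $SB_r(A)$ is the supremum of
$$\sum_k\mathrm{OPT}(B_k)-\frac{n-1}{4}\,\mathbf 1^\top R\,\mathbf 1 \tag{1}$$
over all such families and all $\alpha\in\mathbb R^n$ with $R:=\operatorname{diag}(\alpha)+B-A\succeq0$. The bound $CB_r(A)$ is the supremum over the same families of
$$\sum_k\mathrm{OPT}(B_k)+(n-1)\min_{\emptyset\ne S\subsetneq V}\langle A-B,\delta_S\rangle . \tag{2}$$

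**Note 1.** The bound $LB(A)$ of [11] is the supremum of (1) over single matrices with off-diagonal entries $\mu_i\mu_j$. Here $\mu\ge0$ must be *monotone*: $1<d_i<d_j$ implies $\mu_i\le\mu_j$. The formulas in Section 4 of [11] count each pair twice, so their values are twice ours.

**Proposition 1.** For every flow matrix $A$ and every $r\ge1$,
$$\max\{LB(A),|A|\}\le SB_r(A)\le CB_r(A)\le \mathrm{OPT}(A).$$

*Proof.* Note 1 gives $LB\le SB_r$. Splitting $A$ into its individual flows, with $R=0$, gives $|A|\le SB_r(A)$.

If $\chi$ is the $\pm1$ indicator of $S$, then
$$0\le\chi^\top R\chi=\mathbf 1^\top R\,\mathbf 1+4\langle A-B,\delta_S\rangle .$$
Hence (1) is at most (2).

Finally, $D(T)$ is a sum of $n-1$ matrices $\delta_S$, one for each edge of $T$. So $\langle A,D(T)\rangle=\sum_k\langle B_k,D(T)\rangle+\langle A-B,D(T)\rangle$ is at least (2). ∎

To show that these bounds are small, we construct distances $\rho$ under which no summand is cheaper than its optimal tree.

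**Lemma 1.** Let $0\le\rho_{ij}\le(n-1)/4$ for all $i,j$, and suppose that $\mathrm{OPT}(B_k)\le\langle B_k,\rho\rangle$ for all $k$.

(a) If $\rho$ is a matrix of squared Euclidean distances, then (1) is at most $2\langle A,\rho\rangle$.

(b) If $\rho$ is a matrix of $\ell_1$ distances, then (2) is at most $2\langle A,\rho\rangle+2|A|$.

*Proof.* Put $M=(n-1)/2$ and $\rho'_{ij}=M(1-e^{-2\rho_{ij}/M})$. Since $2\rho_{ij}/M\le1$, we have $\rho\le\rho'\le2\rho$ entrywise. In particular, $\sum_k\mathrm{OPT}(B_k)\le\langle B,\rho'\rangle$.

(a) The matrix $M\mathbf 1\mathbf 1^\top-\rho'$ is a Gaussian kernel matrix, so it is positive semidefinite. Its product with $R$ therefore has non-negative trace, that is,
$$2\langle B-A,\rho'\rangle\le M\,\mathbf 1^\top R\,\mathbf 1 .$$
Thus (1) is at most $\langle A,\rho'\rangle$.

(b) Write $\rho=\sum_Sc_S\delta_S$ with $c_S\ge0$. Independently for each $S$, take a Poisson number of copies of $S$ with mean $c_S/M$. Let $Z$ be the symmetric difference of all the copies. It separates $i$ and $j$ with probability $(1-e^{-2\rho_{ij}/M})/2$, so $\rho'=(n-1)\,\mathbb E\,\delta_Z$.

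Let $\beta$ be the minimum in (2). Then $\langle A-B,\rho'\rangle\ge(n-1)\min\{\beta,0\}$. Singleton cuts show that $\beta\le2|A|/n$. Hence $(n-1)\beta\le\langle A-B,\rho'\rangle+2|A|$, and (2) is at most $\langle A,\rho'\rangle+2|A|$. ∎

## 4 Connecting trees for low-rank flows

The next lemma takes care of the prescribed degrees. A rooted tree is *binary* if each node has at most two children. Put $q=\lfloor\gamma n/4\rfloor$.

**Lemma 2.** Let $v_1,\dots,v_n$ be any ordering of $V$. Let $Y$ be a binary tree with at most $q$ nodes and height at most $H$, in which $v_1,\dots,v_u$ label distinct leaves ($u=0$ is allowed). Then some $T\in\mathcal T(d)$ satisfies
$$d_T(v_i,v_j)\le d_Y(v_i,v_j)\quad(i<j\le u),\qquad d_T(v_i,v_j)\le 2H+C\log j\quad(i<j\le n).$$

*Proof.* By the Kraft inequality there is a binary tree $Y_1$ with $q$ leaves and $q-1$ internal nodes whose $j$-th leaf has depth at most $2\lfloor\log j\rfloor+1$. For $u<j\le q$, label that leaf $v_j$. Let $Y_2$ be an unlabeled copy of $Y_1$. Join $Y,Y_1,Y_2$ into one binary tree using two new nodes.

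This tree has at most $3q$ internal nodes. At least $\gamma n-q\ge3q$ terminals outside $\{v_1,\dots,v_q\}$ have prescribed degree at least three. Label the internal nodes with distinct such terminals, and delete the unlabeled leaves.

No terminal now exceeds its prescribed degree. Call each missing edge at a placed terminal a *slot*. The deleted leaves of $Y_2$ leave at least $q$ slots.

Attach the unplaced terminals of degree at least two in rounds. In each round, fill all current slots, or stop when these terminals run out. The number of slots never decreases, so $\lceil n/q\rceil$ rounds suffice. If $p$ terminals have then been placed, the other $n-p$ have degree one, and the number of slots is
$$2(n-1)-(n-p)-2(p-1)=n-p.$$
Filling these slots gives $T\in\mathcal T(d)$.

Distances between the labeled leaves of $Y$ are unchanged. For $j\le q$, the depth of $v_j$ is at most $H+2\log j+3$. For $j>q$, it is at most $H+C\log n$, and $\log n\le C\log j$. ∎

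Taking $Y$ to be a single unlabeled node gives a tree $T_0\in\mathcal T(d)$ of diameter $O(\log n)$. Therefore every flow matrix satisfies
$$\mathrm{OPT}(A)\le C\,|A|\log n. \tag{3}$$

Low rank enters only through the following lemma. It adapts the standard fact that the rank of a joint distribution bounds its $\chi^2$-information.

**Lemma 3.** Let $B$ be a flow matrix of cross rank at most $r$. Order the terminals by non-increasing row sums of $B$, and let $t_{ij}$ be the larger of the positions of $i$ and $j$. Let $K$ be symmetric, with zero diagonal, positive off-diagonal entries and row sums at most one. For $i\neq j$ put
$$X_{ij}=\max\Big\{0,\ \log\frac{K_{ij}\,t_{ij}}{4r}\Big\}.$$
Then $\langle B,X\rangle\le4|B|$.

*Proof.* We may assume $B\ne0$ and ignore its zero rows. Put $p_{ij}=b_{ij}/(2|B|)$, $\pi_i=\sum_jp_{ij}$ and $N_{ij}=p_{ij}/\sqrt{\pi_i\pi_j}$.

The symmetric matrix $N$ is similar to a stochastic matrix, so its operator norm is one. Each submatrix $N[S,V\setminus S]$ has rank at most $r$, and hence squared Frobenius norm at most $r$. Averaging over a uniformly random $S$ gives $\sum_{i,j}N_{ij}^2\le4r$. By the Cauchy–Schwarz inequality,
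$$\sum_{i,j}p_{ij}\sqrt{\frac{K_{ij}}{4r\pi_j}}=\frac1{2\sqrt r}\sum_{i,j}N_{ij}\sqrt{\pi_iK_{ij}}\le1 .$$

The position of $j$ is at most $1/\pi_j$, and $\log y\le2\sqrt y$ for $y>0$. Hence
$$X_{ij}\le2\sqrt{\frac{K_{ij}}{4r\pi_i}}+2\sqrt{\frac{K_{ij}}{4r\pi_j}} .$$
By symmetry, $\sum_{i\ne j}p_{ij}X_{ij}\le4$. ∎

## 5 Least convenient flow matrices

### 5.1 A single rank-one matrix

**Proposition 2.** (a) If $d$ has two distinct entries greater than one, then $LB(A)=0$ for some $A\ne0$.

(b) If $A$ consists of $\lfloor n/2\rfloor$ disjoint unit flows, then $LB(A)\le C\log n$, whereas $\mathrm{OPT}(A)\ge\lfloor n/2\rfloor$.

*Proof.* Fix a monotone $\mu\ge0$ and let $b_{ij}=\mu_i\mu_j$ for $i\ne j$. Suppose that some disjoint pairs carry at most half of $|B|$ in total. Put $\rho=0$ on these pairs and $\rho=2\operatorname{diam}(T_0)$ on all others. These are squared distances between vertices of a regular simplex, and $\mathrm{OPT}(B)\le\langle B,\rho\rangle$. So Lemma 1(a) applies.

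(a) Let $1<d_j<d_k$, let $i$ be a third terminal, and let $A$ be a unit flow between $i$ and $j$. Since $b_{ij}\le b_{ik}$, we may choose the single pair $\{i,j\}$. Then $\langle A,\rho\rangle=0$, so $LB(A)\le0$. The value zero is attained by $\mu=0$, with $R$ the Laplacian of $A$.

(b) Let $\{k,l\}$ be the matched pair with the largest $b_{kl}$, and choose all the other matched pairs. Each chosen pair $\{i,j\}$ satisfies $b_{ik}+b_{jl}\ge2\sqrt{b_{ij}b_{kl}}\ge2b_{ij}$. So the chosen pairs carry at most half of $|B|$, and $\langle A,\rho\rangle=2\operatorname{diam}(T_0)$. ∎

### 5.2 Sums of low-rank matrices

We use the following result of [13]. For every sufficiently large prime $p\equiv1\pmod{20}$, there is an explicit connected simple 6-regular graph $G$ on $m=p(p^2-1)/2$ vertices, with second largest adjacency eigenvalue at most $2\sqrt5$ and girth $g\ge2\log_5p$. In particular, $m\le5^{3g/2}\le12^g$. By the prime number theorem for arithmetic progressions, every interval $[x,2x]$ with $x$ large contains such an $m$.

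**Definition 4.** Fix a vertex $o$ of $G$. The vertices of the graph $Q$ are the edge sets $x\subseteq E(G)$ whose set of odd-degree vertices is $\{o\}\triangle\{w\}$ for some vertex $w=w(x)$. The neighbors of $x$ are the six sets $x\triangle\{e\}$, where $e$ is incident with $w(x)$.

Thus a vertex of $Q$ records which edges a walk from $o$ has used an odd number of times. The graph $Q$ is simple and 6-regular. It has $m2^{2m+1}$ vertices, since the cycle space of $G$ has dimension $2m+1$.

A graph *covers* $Q$ if it has a homomorphism to $Q$ that is bijective on the edges at each vertex. The next two lemmas are proved in the Appendix, for all sufficiently large $m$.

**Lemma 4.** For every $x\in V(Q)$, we have $\sum_{y\in V(Q)}2^{-8|x\triangle y|}\le3/2$.

**Lemma 5.** Let $\Gamma$ cover $Q$ (possibly $\Gamma=Q$), with $V(\Gamma)\subseteq V$. Every tree $T$ on $V$ of maximum degree at most $\Delta$ satisfies
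$$\sum_{vv'\in E(\Gamma)}d_T(v,v')\ge c\,m\,|E(\Gamma)| .$$

**Theorem 1.** Let $d$ be $(\gamma,\Delta)$-branching and $n$ sufficiently large. Take the largest graph $Q$ with at most $n$ vertices, place it on any set of terminals, and let $A$ be its adjacency matrix. Then
$$\mathrm{OPT}(A)\ge c\,|A|\log n,\qquad CB_r(A)\le C\,|A|\log 2r\quad(1\le r\le n).$$
Consequently, for every fixed $r$, the suprema of $\mathrm{OPT}/SB_r$ and of $\mathrm{OPT}/CB_r$ over non-zero flow matrices are both $\Theta(\log n)$.

*Proof.* We have $m=\Theta(\log n)$, so Lemma 5 gives the first inequality.

Map each $x\in V(Q)$ to its indicator vector in $\{0,1\}^{E(G)}$. Map each remaining terminal to $\log n$ times a new coordinate vector of its own. Let $\rho^0$ be the resulting $\ell_1$ distances. Their off-diagonal values lie between $1$ and $C\log n$, and they equal $1$ on the edges of $Q$.

Put $K_{ij}=2^{-8\rho^0_{ij}}$ for $i\ne j$. By Lemma 4, the row sums of $K$ are at most $1/2+n^{-7}\le1$.

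Let $B$ be a flow matrix of cross rank at most $r$, and order the terminals as in Lemma 3. Lemma 2 with $u=H=0$ gives a tree $T\in\mathcal T(d)$ with
$$d_T(i,j)\le C\log t_{ij}\le C\big(X_{ij}+\log4r+8\rho^0_{ij}\big).$$
Since $\langle B,X\rangle\le4|B|\le4\langle B,\rho^0\rangle$, we obtain $\mathrm{OPT}(B)\le\langle B,\rho\rangle$ for $\rho=C\log(2r)\,\rho^0$.

The matrix $\rho$ does not depend on $B$, and its entries are $O(\log^2n)$. Lemma 1(b) now gives the second inequality. The last assertion follows from these two inequalities, Proposition 1 and (3). ∎

**Note 2.** When $n=m2^{2m+1}$, every terminal carries exactly six unit flows. The usual examples do not give Theorem 1. For a bounded-degree expander on $V$, a constant vector $\mu$ already certifies cost $\Omega(|A|\log n)$. For the hypercube, stars certify cost $\Omega(|A|\log\log n)$.

## 6 Summands of polynomial rank

Theorem 1 gives no growing gap when $r$ is a power of $n$. For the semidefinite bound, this range can be handled by making small subgraphs almost acyclic and then subdividing the edges.

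**Theorem 2.** Fix $0<\varepsilon<1$. Let $d$ be $(\gamma,\Delta)$-branching and $n$ sufficiently large. For every $1\le r\le n^{1-\varepsilon}$ there is a non-zero flow matrix $A$ with entries in $\{0,1\}$ and at most six flows per terminal such that
$$\mathrm{OPT}(A)\ge c\,|A|\,\frac{\log n}{\sqrt{\log 2r}},\qquad SB_r(A)\le C\,|A| .$$

### 6.1 The flow matrix

Let $h_0$ be a sufficiently large integer depending on $\varepsilon$, and put
$$\theta=\varepsilon/4,\qquad h=\max\{h_0,\lceil r^{1/(1-2\theta)}\rceil\},\qquad L=\lceil\sqrt{\log h}\,\rceil,\qquad u=\lfloor h^{1-\theta}\rfloor .$$
Then
$$r\le h^{1-2\theta},\qquad h\le2n^{1-2\theta},\qquad \log h\le L^2\le4\log h\le C\log2r .$$

Given permutations $\tau_1,\tau_2,\tau_3$ of $[h]=\{1,\dots,h\}$, call a pair $(y,k)$ an *arc* with ends $y$ and $\tau_ky$.

**Lemma 6.** The permutations can be chosen so that every set of $s\le2u$ points contains both ends of at most $(1+1/L)s$ arcs.

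*Proof.* Choose them independently and uniformly. A set $S$ of size $s$ is the origin of $3s$ arcs. Any $t$ specified arcs among these all end in $S$ with probability at most $(s/h)^t$. So the probability of failure is at most
$$\sum_{s=1}^{2u}\Big(\frac{eh}{s}\Big)^s2^{3s}\Big(\frac sh\Big)^{(1+1/L)s}\le\sum_{s\ge1}\Big(8e\,(2h^{-\theta})^{1/L}\Big)^s .$$
This tends to zero as $h\to\infty$. ∎

Choose $Q$ with $m=\Theta(\log n)$ and at most $n^\theta$ vertices. By Petersen's theorem, $Q$ splits into three 2-factors. Orienting their cycles gives permutations $\sigma_1,\sigma_2,\sigma_3$ of $V(Q)$ such that each edge is $\{x,\sigma_kx\}$ for exactly one pair $(x,k)$.

Let $\Gamma$ have vertex set $V(Q)\times[h]$ and edges $\{(x,y),(\sigma_kx,\tau_ky)\}$. We say that this edge lies *over* the arc $(y,k)$. The graph $\Gamma$ is simple and covers $Q$. Write $x_v$ for the first component of $v\in V(\Gamma)$.

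Replace every edge of $\Gamma$ by a path with $L$ edges, called a *long edge*. The resulting graph $\Gamma_L$ has at most $3Lhn^\theta\le n$ vertices. Place it on any set of terminals, and let $A$ be its adjacency matrix. The remaining terminals are *idle*.

We have $|A|=L|E(\Gamma)|$. The triangle inequality along each long edge and Lemma 5 give
$$\mathrm{OPT}(A)\ge c\,m\,|A|/L. \tag{4}$$

### 6.2 The distances

Let $z$ lie on the long edge $vv'$, at distance $s$ from $v$. Identifying edge sets with their indicator vectors, put
$$\varphi(z)=(L-s)x_v+s\,x_{v'}\in\mathbb Z^{E(G)},\qquad \psi(z)=(L-s)e_v+s\,e_{v'}\in\mathbb Z^{V(\Gamma)},$$
where $e_v$ is a coordinate vector. Map $z$ to $(\varphi(z),\psi(z))$. Map each idle terminal to $\sqrt{\log n}$ times a new coordinate vector of its own.

Let $\rho^0$ be the resulting squared Euclidean distances. Their off-diagonal values lie between $1$ and $C\log^2n$, and they equal $3$ on the edges of $\Gamma_L$.

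Call distinct $z,z'\in V(\Gamma_L)$ *near* if $\|\psi(z)-\psi(z')\|_2<L/2$. All other pairs of distinct terminals are *far*. Every far pair has $\rho^0\ge L^2/4$.

**Lemma 7.** (a) A near pair $z,z'$ is joined in $\Gamma_L$ by a path of length at most $\rho^0(z,z')$. This path uses only long edges that contain $z$ or $z'$ in their interior.

(b) Put $K=1/(12L)$ on near pairs and $K=2^{-8\rho^0}$ on far pairs. Then the row sums of $K$ are at most one.

*Proof.* (a) Given $z$, fix $v$ with $\psi(z)_v\ge L/2$. Every $z'$ near $z$ has $\psi(z')_v>0$. Hence each of $z,z'$ is either $v$ or an interior point of a long edge at $v$.

If they lie on a common long edge, the path along it has length $|\psi(z)_v-\psi(z')_v|$. Otherwise they lie inside distinct long edges $vv'$ and $vv''$, and the path through $v$ has length $\psi(z)_{v'}+\psi(z')_{v''}$. In both cases the length is at most $\|\psi(z)-\psi(z')\|_1$. As the vectors are integral, this is at most $\rho^0(z,z')$.

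(b) By the same argument, $z$ has at most $6L$ near partners. They contribute at most $1/2$ to its row.

For each $z\in V(\Gamma_L)$, choose a nearest vertex $v$ of $\Gamma$ and put $x_z=x_v$. Each value of $x_z$ occurs at most $6Lh$ times. The vectors $\varphi(z)$ and $Lx_z$ differ in at most one coordinate. So a far pair in $\Gamma_L$ satisfies
$$\rho^0(z,z')\ge L^2/4+|x_z\triangle x_{z'}|-2 .$$
By Lemma 4, these pairs contribute at most $9Lh\,2^{16-2L^2}\le9\cdot2^{16}L/h\le1/4$ to a row. Pairs involving an idle terminal contribute at most $n^{-7}$. ∎

### 6.3 Trees for small sets of terminals

**Lemma 8.** For every set $U$ of $u$ terminals there is a random binary tree $Y$, with $O(h)$ nodes and height at most $5L^2$, in which the elements of $U$ label distinct leaves and
$$\mathbb E\,d_Y(z,z')\le32\,\rho^0(z,z')\qquad\text{for all near pairs }z,z'\in U .$$

*Proof.* Let $F$ consist of the vertices of $U$ and all long edges with an interior point in $U$. It has at most $u(L+1)\le h$ vertices. For each near pair in $U$, it contains the path of Lemma 7(a).

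*Step 1: a random matching.* The long edges of $F$ lie over at most $u$ arcs, which have at most $2u$ ends. By Lemma 6, any $t$ of these arcs have at least $Lt/(L+1)$ ends in total.

By Hall's theorem, we can therefore assign $L$ copies of each arc to its ends so that each end receives at most $L+1$ copies. This defines a bipartite multigraph between arcs and ends, of maximum degree at most $L+1$. By König's theorem it splits into $L+1$ matchings. Choose one uniformly. Each arc is unmatched with probability $1/(L+1)$.

*Step 2: deleting edges.* Consider a long edge of $F$ joining $(x,y)$ to $(\sigma_kx,\tau_ky)$.

- If its arc is matched to $y$, orient the whole path away from $(x,y)$.
- If its arc is matched to $\tau_ky\ne y$, orient it in the opposite direction.
- If its arc is unmatched, delete one of its $L$ edges uniformly at random. Orient the two remaining parts toward the respective ends of the long edge.

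Each edge of $F$ is deleted with probability at most $1/L^2$.

Every vertex now has out-degree at most one. This is clear for interior vertices. For a vertex $(x,y)$ of $\Gamma$, the point $y$ is matched to at most one arc, and this arc determines the outgoing long edge because $\sigma_k$ is a permutation. Thus each component has at most one cycle.

*Step 3: shallow trees.* Fold each cycle $z_0,\dots,z_{t-1}$ into a path by identifying $z_i$ with $z_{t-i}$ for $0<i<t$. Discard loops and repeated edges. The result is a forest, and no distance has increased. Each node represents at most two vertices and has at most twelve neighbors.

Root each tree and choose a uniformly random residue modulo $L^2$. Delete the edges whose lower end has depth congruent to it. Each edge is deleted with probability $1/L^2$, and each remaining piece has at most $L^2$ levels.

*Step 4: a binary tree.* Replace every node by a complete binary tree of height four. Use at most two of its sixteen leaves for the represented vertices that belong to $U$. Identify at most twelve other leaves with the roots of the trees replacing its children. Join the roots of all pieces by a balanced binary tree of height at most $\lceil\log h\rceil\le L^2$. This gives $Y$, with $O(h)$ nodes and height at most $5L^2$.

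Let $z,z'\in U$ be near, and let $\ell\le\rho^0(z,z')$ be the length of their path. With probability at least $1-2\ell/L^2$ it survives both deletions, and then $d_Y(z,z')\le4\ell+8\le12\ell$. In any case $d_Y(z,z')\le10L^2$. Hence $\mathbb E\,d_Y(z,z')\le32\ell$. ∎

### 6.4 Proof of Theorem 2

The estimate for $\mathrm{OPT}(A)$ follows from (4).

Let $B$ be a flow matrix of cross rank at most $r$. Apply Lemma 3 with the matrix $K$ of Lemma 7, obtaining an ordering and numbers $t_{ij},X_{ij}$. Apply Lemma 8 to the first $u$ terminals. Since $h=o(n)$, Lemma 2 turns $Y$ into a random tree $T\in\mathcal T(d)$ with
$$d_T(i,j)\le10L^2+C\log t_{ij}. \tag{5}$$
We claim that every pair satisfies
$$\mathbb E\,d_T(i,j)\le C\big(\rho^0_{ij}+X_{ij}\big). \tag{6}$$

*Far pairs.* Here $\log t_{ij}\le X_{ij}+\log4r+8\rho^0_{ij}$. Also $\log4r\le L^2+2$ and $L^2\le4\rho^0_{ij}$. So (5) gives (6).

*Near pairs with $t_{ij}\le u$.* Here $d_T(i,j)\le d_Y(i,j)$, and Lemma 8 gives (6).

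*Near pairs with $t_{ij}>u$.* Here $t_{ij}\ge h^{1-\theta}$. As $h_0$ is large,
$$\frac{4r}{K_{ij}}=48Lr\le h^{1-3\theta/2}\le t_{ij}^{\,1-\theta/2}.$$
Hence $X_{ij}\ge(\theta/2)\log t_{ij}$. Moreover $L^2\le4\log h\le8\log t_{ij}$. So (5) again gives (6).

By (6) and Lemma 3,
$$\mathrm{OPT}(B)\le\mathbb E\,\langle B,D(T)\rangle\le C\big(\langle B,\rho^0\rangle+4|B|\big)\le\langle B,5C\rho^0\rangle .$$
The matrix $\rho=5C\rho^0$ does not depend on $B$, and its entries are $O(\log^2 n)$. Lemma 1(a) gives $SB_r(A)\le2\langle A,\rho\rangle=30C|A|$. ∎

## 7 Conclusion

For branching degree sequences, the bounds $SB_r$ and $CB_r$ at fixed rank have worst-case ratio $\Theta(\log n)$. The homology cover of a Ramanujan graph is a least convenient flow pattern for both, up to a constant factor. Thus neither a better solver for the non-convex program of [11] nor additional rank-one summands can improve on the order of the trivial guarantee. For the semidefinite bound, a constant guarantee requires rank $n^{1-o(1)}$.

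Several questions remain open. We do not know whether the estimate $\log n/\sqrt{\log2r}$ is sharp for growing $r$. The distances of Section 6 violate the triangle inequality, so they do not decide whether $CB_r$ has bounded ratio at polynomial rank. Summands with negative entries, and degree sequences that are not branching, are also outside our results.

## Appendix A. Properties of the covering graph $Q$

*Proof of Lemma 4.* The odd-degree vertices of $x\triangle y$ form the set $\{w(x)\}\triangle\{w(y)\}$. So $x\triangle y$ is an edge-disjoint union of a possibly empty path starting at $w(x)$ and some cycles of $G$. Given $x$, the path and the cycles determine $y$.

There are at most $6^\ell$ paths of length $\ell$ from $w(x)$. There are at most $m6^\ell$ cycles of length $\ell$, and none with $\ell<g$. Put $\lambda=6/256$. The sum in the lemma is then at most
$$\Big(\sum_{\ell\ge0}\lambda^\ell\Big)\prod_{\text{cycles }Z}\big(1+2^{-8|Z|}\big)\le\frac1{1-\lambda}\exp\Big(\frac{m\lambda^g}{1-\lambda}\Big).$$
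Since $m\lambda^g\le(72/256)^g\le(72/256)^3<0.03$, this is less than $3/2$. ∎

**Lemma 9.** Give the edges of $G$ independent uniform signs $\xi$, and let $A_\xi$ be the signed adjacency matrix. Then
$$\Pr\big[\lambda_{\max}(A_\xi)>6-1/800\big]\le(2/e)^m .$$

*Proof.* Suppose a unit vector $f$ has $f^\top A_\xi f>6-1/800$. Let $\bar f$ be its entrywise absolute value, and put $a=\mathbf 1^\top\bar f/\sqrt m\in[0,1]$. With $A_G$ the adjacency matrix of $G$, the eigenvalue bound gives
$$6-1/800<\bar f^\top A_G\bar f\le6a^2+2\sqrt5\,(1-a^2)\le6-(1-a^2).$$

Let $s\in\{\pm1\}^m$ be a sign vector of $f$. Then
$$\|f-s/\sqrt m\|_2^2=2-2a\le2(1-a^2)\le1/400 .$$
As $\|A_\xi\|\le6$, it follows that $s^\top A_\xi s\ge(6-1/800-12/20)\,m>5m$.

For fixed $s$, the quantity $s^\top A_\xi s/2$ is a sum of $3m$ independent uniform signs. By Hoeffding's inequality, it exceeds $5m/2$ with probability at most $e^{-25m/24}$. A union bound over the $2^m$ vectors $s$ completes the proof. ∎

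*Proof of Lemma 5.* Let $P=(I+A_\Gamma/6)/2$ be the matrix of the lazy random walk on $\Gamma$. It is positive semidefinite.

A walk from $v$ projects to a lazy walk on $Q$, and then to a lazy walk on $G$ from some vertex $w$. If it returns to $v$, the walk on $G$ is closed and uses every edge an even number of times. Averaging over signs retains exactly such walks, so
$$P^m(v,v)\le\mathbb E_\xi\Big[\Big(\frac{I+A_\xi/6}{2}\Big)^m(w,w)\Big].$$
The matrix $(I+A_\xi/6)/2$ has eigenvalues in $[0,1]$. By Lemma 9, for large $m$,
$$P^m(v,v)\le(2/e)^m+(1-1/9600)^m\le e^{-2\eta m},\qquad \eta:=1/20000 .$$
Since $P^m$ is positive semidefinite, all its entries obey the same bound.

Let $S\subseteq V(\Gamma)$ be non-empty with $|S|\le e^{\eta m}$, and let $b(S)$ be the number of edges leaving $S$. Jensen's inequality, applied to the spectral decomposition of $P$, gives
$$\Big(1-\frac{b(S)}{12|S|}\Big)^m=\Big(\frac{\mathbf 1_S^\top P\,\mathbf 1_S}{|S|}\Big)^m\le\frac{\mathbf 1_S^\top P^m\mathbf 1_S}{|S|}\le e^{-\eta m}.$$
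Hence $b(S)\ge12(1-e^{-\eta})|S|\ge6\eta|S|$. Every partition of $V(\Gamma)$ into sets of size at most $e^{\eta m}$ therefore cuts at least $3\eta|V(\Gamma)|=\eta|E(\Gamma)|$ edges.

Root $T$ and put $k=\lfloor\eta m/\ln\Delta\rfloor$. For each residue modulo $k$, form a partition by deleting the edges of $T$ whose lower end has depth congruent to that residue. Its parts have at most $\Delta^k\le e^{\eta m}$ vertices, so it cuts at least $\eta|E(\Gamma)|$ edges of $\Gamma$.

Each edge of $T$ is deleted for exactly one residue. So a pair $v,v'$ is separated in at most $d_T(v,v')$ of the $k$ partitions. Summing over the partitions gives
$$\sum_{vv'\in E(\Gamma)}d_T(v,v')\ge k\eta\,|E(\Gamma)|\ge c\,m\,|E(\Gamma)|. \qquad ∎$$
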